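# Temperature-uniform accuracy of Lie–Trotter splitting with energy-preserving integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lie–Trotter splitting for Langevin dynamics at arbitrarily low temperature, with a stepsize $h$ that is independent of the temperature. The dimension and the friction are fixed. The potential is a confining Morse function with bounded derivatives of order two and higher, and it may have several wells. Consider a smooth deterministic integrator of order $r$ that satisfies standard global bounds. We prove that the numerical invariant density has relative error $O(h^r)$ on bounded sets, uniformly in the inverse temperature $\beta\ge1$, if and only if the integrator conserves the energy on bounded sets for small $h$. Symplecticity, volume conservation and reversibility are not needed. For such integrators we also treat time correlations of compactly supported position observables, averaged over a geometrically distributed lag of arbitrary mean. They are accurate to order $\min(r,2)$, again uniformly in $\beta$. This includes the exponentially long times on which transitions between wells occur.

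**Key words.** Langevin dynamics, splitting method, invariant measure, energy-preserving integrator, metastability, backward error analysis.

**AMS subject classifications.** 65C30, 60H35, 65P10, 37M25.

## 1 Introduction

Langevin simulations are often run at temperatures far below the energy barriers of the system. The quantities of interest are then the weights of the wells, the probabilities of rare states and the times between transitions. All of them can depend exponentially on the inverse temperature. We ask which splitting methods compute such quantities to a fixed relative accuracy with a fixed stepsize.

We consider the equation
$$dq=p\,dt,\qquad dp=-\nabla V(q)\,dt-\gamma p\,dt+\sqrt{2\gamma/\beta}\,dW, \tag{1}$$
where $x=(q,p)\in\mathbb R^{2d}$, $\gamma>0$ is fixed and $\beta\ge1$. Its invariant density is $\rho\propto e^{-\beta H}$, with $H=|p|^2/2+V(q)$. The following hypothesis is in force throughout.

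**(V)** The potential $V$ is $C^\infty$, each of its derivatives of order at least two is bounded, and $q\cdot\nabla V(q)\ge C_1|q|^2-C_2$ with $C_1>0$. All its critical points are nondegenerate. We normalize $\min V=0$.

Let $f(x)=(p,-\nabla V(q))$, let $F_t$ be the flow of $f$, and let $\Phi_h$ be an integrator of order $r$ for $f$. The Lie–Trotter splitting is
$$X_{n+1}=\Phi_h(\Theta_n(X_n)),\qquad \Theta_n(x)=\Lambda x+(0,\eta_n). \tag{2}$$
Here $\Lambda(q,p)=(q,e^{-\gamma h}p)$, and the $\eta_n$ are independent with law $\mathcal N(0,\beta^{-1}(1-e^{-2\gamma h})I)$. We write $\rho^h$ for the invariant density of (2).

Bou-Rabee and Owhadi [2] showed that for symplectic $\Phi_h$ the bias has the order of the energy error. Abdulle, Vilmart and Zygalakis [1] removed symplecticity. They obtained order $r$ for the invariant measure whenever the modified vector field $f+hf_1+h^2f_2+\cdots$ satisfies
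$$\operatorname{div}f_j-\beta f_j\cdot\nabla H=0,\qquad 1\le j<r. \tag{3}$$
The two terms measure the errors in volume and in energy. Standard methods conserve at most one of these quantities, so one has to choose between them [1, Remark 3.5]. At a fixed temperature, either choice gives order $r$.

These results do not control the dependence on $\beta$. Expansions of Talay–Tubaro type [26, 1, 17] and nonasymptotic estimates [4, 25] bound the error constant through a relaxation rate. With several wells, that rate is exponentially small in $\beta$ [11, 16]. Hong, Jin, Sheng and Sun [12] asked whether numerical methods reproduce the large deviations of the Gibbs measure, and analysed the quadratic potential. Splittings with an energy-preserving step have been studied at fixed temperature in [6, 7].

We show that the choice is decided at low temperature, in favour of energy. Under (V) and the regularity conditions of Assumption 2.1, we prove two results.

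1. **Invariant density (Theorem 3.1).** The estimate
$$\sup_{\beta\ge1}\ \sup_{|x|\le R}\Big|\log\frac{\rho^h(x)}{\rho(x)}\Big|\le C_Rh^r,\qquad h\le h_0(R),$$
holds for every $R$ if and only if $\Phi_h$ conserves $H$ on each bounded set for small $h$. Since the error is relative, the estimate also applies to exponentially unlikely wells and to saddle points.

2. **Kinetics (Theorem 4.1).** For the same integrators, correlations of compactly supported position observables, averaged over a geometric lag, have error $O(h^{\min(r,2)})$. The constant depends neither on $\beta$ nor on the mean lag.

The factor $\beta$ in (3) suggests that energy conservation is necessary. It does not show that it is sufficient, because the volume error acts during exponentially long times. Our starting point is a backward error statement: on bounded sets, an energy-preserving integrator lies within $O(h^{r+1}/\beta)$ of a map that preserves $\rho$ exactly. We then show that perturbations are amplified only by a factor proportional to $\beta$, whatever the barriers. The two factors cancel.

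The stationary bias can be removed altogether by a Metropolis step [3]. It can also be removed by conserving both energy and volume, as in the recent methods of McKeon and Hegarty [19], which are defined off a singular set when $d\ge2$. Our concern is the unadjusted scheme (2) with classical integrators, and its kinetics as well as its equilibrium.

Section 2 describes the integrators and bounds the transition density. Section 3 treats the invariant measure, and Section 4 treats time correlations.

## 2 Preliminaries

Constants $c,C>0$ may change from line to line and never depend on $h$ or $\beta$. We write $\mathbb B_R=\{|x|\le R\}$. By (V), the field $f$ has finitely many zeros $x_1^*,\dots,x_\ell^*$. Set
$$D_0(x)=\min_i|x-x_i^*|,\qquad D=D(x,y)=\min_i\big(|x-x_i^*|+|y-x_i^*|\big).$$
Then $cD_0\le|f|=|\nabla H|\le CD_0$.

### 2.1 The deterministic integrator

Primes denote derivatives in $x$, and a subscript $q$ denotes the position component of a map.

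**Assumption 2.1.** The map $(h,x)\mapsto\Phi_h(x)$ is independent of $\beta$ and is $C^\infty$ on $[0,h_*]\times\mathbb R^{2d}$. For some integers $r,m\ge1$,
$$|\Phi_h-F_h|+|\Phi_h'-F_h'|\le Ch^{r+1}(1+|x|)^m, \tag{4}$$
$$|\Phi_h-x-hf|\le Ch^2|f|,\qquad |\Phi_h'-I|+|\Phi_h''|\le Ch,\qquad |\partial_p(\Phi_h)_q-hI|\le Ch^2. \tag{5}$$

The exact flow satisfies (5). We call $\Phi_h$ *energy-preserving* if, for every $R$, we have $H\circ\Phi_h=H$ on $\mathbb B_R$ for all sufficiently small $h$.

**Example 2.2.** The discrete gradient methods
$$q_1=q+\tfrac h2(p+p_1),\qquad p_1=p-h\overline\nabla V(q,q_1)$$
conserve $H$. We consider three choices of $\overline\nabla V$: the average vector field gradient [24], of order two; the Itoh–Abe gradient [13], of order one; and its symmetrization, of order two. The last two are built from divided differences of $V$.

Energy-preserving collocation [10] gives every even order. It has the form $\Phi_h(x)=Y_1$, where $Y_s=x+h\int_0^1a(s,t)f(Y_t)\,dt$, the kernel $a$ is polynomial, and $\int_0^1a(1,t)\,dt=1$.

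All these methods satisfy Assumption 2.1. In each case the unknown solves $Y=x+h\mathcal F(x,Y)$, where $\mathcal F$ has bounded derivatives of every positive order. For small $h$ this equation is a contraction, and its solution is smooth with $|Y-x|\le Ch|f(x)|$. Substituting this bound and differentiating the equation gives (5). Further differentiation shows that all derivatives in $(h,x)$ grow at most polynomially in $x$. Taylor's formula in $h$ then gives (4).

### 2.2 The transition density over unit time

A smooth map $G$, possibly depending on $h$ and $\beta$, is called *$L$-admissible* if
$$|G-x-hf|\le h^{3/2}D_0,\qquad |G'-I|+|G''|\le Lh,\qquad |\partial_pG_q-hI|\le h^{3/2}. \tag{6}$$
These maps form a convex set, and they fix every $x_i^*$. For some $L$ and all small $h$, the map $\Phi_h$ is $L$-admissible.

Let $N=\lceil1/h\rceil$ and $\tau=Nh\in[1,2]$. Denote by $K$ the $N$-step kernel of the chain $X_{n+1}=G(\Theta_n(X_n))$. Minorization conditions uniform in $h$ are proved in [8]. We need two-sided bounds that also track $\beta$.

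**Lemma 2.3.** *For every $L$ there are $h_0,c_0,C>0$ and $a_0\in(0,\frac12]$ with the following property. If $h\le h_0$, $\beta\ge1$ and $G$ is $L$-admissible, then $K$ has a continuous density $k$, and for all $a\in[0,a_0]$,*
$$C^{-1}\beta^de^{-C\beta D^2}\le k(x,y)\le C\beta^de^{-a\beta[H(y)-H(x)+c_0D^2]}. \tag{7}$$
*The chain has a unique invariant law, with a positive continuous density. For measurable $\phi$ of polynomial growth and every initial point $x$, both $K^n\phi(x)$ and, almost surely, the time averages of $\phi$ converge to the invariant mean.*

*Proof.* Write $X_n(x,\eta)$ for the iterates, and put $\|\eta\|=\max_{n\le N}|\eta_0+\dots+\eta_{n-1}|$. The increment $X_{n+1}-X_n-(0,\eta_n)$ is a $Ch$-Lipschitz function of $(X_n,\eta_n)$. Gronwall's lemma gives
$$|X_n(x,\eta)-X_n(\tilde x,\tilde\eta)|\le C(|x-\tilde x|+\|\eta-\tilde\eta\|),\qquad n\le N. \tag{8}$$

*Dissipation.* Consider the flow of $f_\gamma=f-(0,\gamma p)$ started at $x=(q,p)$, and let $J=\int_0^1|p(t)|^2dt$. For $t\le1$ we have $|q(t)-q|\le J^{1/2}$, and hence $|p(t)-p+t\nabla V(q)|\le CJ^{1/2}$. Therefore
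$$c|\nabla H(x)|^2\le\int_0^1|p-t\nabla V(q)|^2dt\le CJ.$$
So this flow lowers $H$ by at least $cD_0(x)^2$ in time $\tau$.

By (6) and Gronwall's lemma, its endpoint is within $Ch^{1/2}D_0(x)$ of $X_N(x,0)$. Both points are within $CD_0(x)$ of the equilibrium nearest to $x$. For small $h$ it follows that $H(X_N(x,0))\le H(x)-cD_0(x)^2$.

Now let $y=X_N(x,\eta)$. By (8), $|y-X_N(x,0)|\le C\|\eta\|$ and $D(x,y)\le C(D_0(x)+\|\eta\|)$. Taylor's formula and Young's inequality yield
$$H(y)-H(x)+c_0D(x,y)^2\le C\|\eta\|^2. \tag{9}$$

*A formula for the density.* Fix a small $\tau_0>0$. Put $n_*=\lceil\tau_0/h\rceil$ and $\sigma_j=(N-j)/n_*$. For $u=(u_1,u_2)\in\mathbb R^{2d}$, define
$$(\mathsf Uu)_j=(\sigma_ju_1+u_2)/n_*\quad\text{if }N-n_*\le j<N,$$
and $(\mathsf Uu)_j=0$ otherwise. Decompose $\eta=w+\mathsf Uu$, with $w$ orthogonal to the range of $\mathsf U$. Then $w$ and $u$ are independent Gaussian vectors.

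The Gram matrix $\mathsf G=n_*^{-1}\sum_{j\ge N-n_*}(\sigma_j,1)^T(\sigma_j,1)$ is uniformly positive definite for large $n_*$. The covariance of $u$ is therefore comparable to $\beta^{-1}I$. Since $\|\mathsf Uu\|\le2|u|$, Doob's inequality for $\|\eta\|$ gives
$$\mathbb E\,e^{c\beta\|w\|^2}\le C. \tag{10}$$

Let $j\ge N-n_*$ and $t_j=(N-j)h$. The linearized recursion and (6) show that $\partial X_N/\partial\eta_j$ has position block $t_j(I+O(\tau_0+h^{1/2}))$ and momentum block $I+O(\tau_0)$. After its position rows are divided by $n_*h$, the matrix $\partial_uX_N$ thus equals $\mathsf G\otimes I+O(\tau_0+h^{1/2})$.

Choose $\tau_0$ small and then $h_0$ small. Then $\partial_uX_N$ and its inverse are uniformly bounded. By Hadamard's global inverse theorem, $u\mapsto X_N(x,w+\mathsf Uu)$ is a bi-Lipschitz diffeomorphism. Let $u(x,w,y)$ be its inverse, and let $g$ be the Gaussian density of $u$. Then
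$$k(x,y)=\mathbb E_w[\mathcal I],\qquad \mathcal I=\frac{g(u)}{|\det\partial_uX_N|}\bigg|_{u=u(x,w,y)}. \tag{11}$$
Since $X_N(x_i^*,0)=x_i^*$, estimate (8) gives
$$|u(x,w,y)|\le C(D+\|w\|). \tag{12}$$

The lower bound in (7) follows from (10)–(12). For the upper bound, (9) gives
$$\mathcal I\,e^{a\beta[H(y)-H(x)+c_0D^2]}\le C\beta^de^{-c\beta|u|^2+Ca\beta(|u|^2+\|w\|^2)}.$$
For small $a$, the expectation of the right side is at most $C\beta^d$. Continuity of $k$ follows by dominated convergence.

*Ergodicity.* Since $D^2\ge D_0(x)^2+D_0(y)^2$, the upper bound gives $Ke^{a_0\beta H}\le Ce^{-c\beta D_0^2}e^{a_0\beta H}$. The lower bound gives a minorization on every ball. The geometric ergodic theorem and the law of large numbers [21, Theorems 15.0.1 and 17.0.1] therefore apply to $K$.

By uniqueness, its invariant law $\mu$ is also invariant for one step. Its density is $\int k(x,\cdot)\,d\mu(x)$. Time averages are handled separately on each residue class modulo $N$. ∎

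## 3 Temperature-uniform accuracy for the invariant measure

**Theorem 3.1.** *Under (V) and Assumption 2.1, the following statements are equivalent.*

*(a) The integrator $\Phi_h$ is energy-preserving.*

*(b) For every $R$ there are $C,h_0>0$ such that*
$$\Big|\log\frac{\rho^h(x)}{\rho(x)}\Big|\le Ch^r\qquad\text{for all }|x|\le R,\ h\le h_0,\ \beta\ge1. \tag{13}$$

*If they hold, the position marginals satisfy the same estimate almost everywhere on $\{|q|\le R\}$. Moreover, for every $j\ge0$ there are $C,h_0>0$ such that*
$$\int(1+|x|)^j|\rho^h-\rho|\,dx\le Ch^r\qquad\text{for all }h\le h_0,\ \beta\ge1. \tag{14}$$

Section 3.1 proves a stability estimate. Section 3.2 constructs the chain with which (2) is compared, and Section 3.3 completes the proof.

### 3.1 Stability without a spectral gap

Let $G_0,G_1$ be $L$-admissible. Let $K_\theta$ and $k_\theta$ be the kernel and density associated with $G_\theta=G_0+\theta\Delta$, where $\Delta=G_1-G_0$ and $\theta\in[0,1]$. For parameters $E,\delta>0$, we consider the condition
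$$|\Delta'|\le h\delta/\beta\ \text{ on }\{H\le E\},\qquad |\Delta'(x)|\le h\delta(1+|x|)^m\ \text{ on }\mathbb R^{2d}. \tag{15}$$
In this subsection $h\le h_0(L)$, as in Lemma 2.3, and constants are independent of $\theta$ and $\delta$.

**Lemma 3.2.** *Given $L$, $m$ and $R_1$, there are $E,C$ such that (15) implies*
$$|\partial_\theta\log k_\theta(x,y)|\le\begin{cases}C\delta(\beta^{-1}+D^2)&\text{if }D\le R_1,\\ C\delta\beta(1+D)^{m+2}&\text{for all }x,y.\end{cases}$$

*Proof.* We differentiate (11). Let $x^*$ attain the minimum defining $D$, and put $\omega=D+\|w\|$. By (8) and (12), all points at which $G_\theta$ is evaluated lie in a ball of radius $C\omega$ about $x^*$. Let $h\epsilon$ be the supremum of $|\Delta'|$ on this ball. Since $\Delta(x^*)=0$, we have $|\Delta|\le Ch\epsilon\omega$ there.

Differentiate the recursion at fixed $(x,w,u)$ and use (6). This gives
$$|\partial_\theta X_N|\le C\epsilon\omega,\qquad|\partial_\theta\partial_uX_N|\le C\epsilon(1+\omega),\qquad|\partial_u^2X_N|\le C.$$
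Hence $|\partial_\theta u(x,w,y)|\le C\epsilon\omega$. As $|\nabla\log g(u)|\le C\beta\omega$, we obtain
$$|\partial_\theta\log\mathcal I|\le C\epsilon(1+\beta\omega^2).$$

We always have $\epsilon\le C\delta(1+\omega)^m$, so we may differentiate under the expectation. Thus $\partial_\theta\log k_\theta=\widetilde{\mathbb E}\,\partial_\theta\log\mathcal I$, where $\widetilde{\mathbb E}$ refers to the law of $w$ reweighted by $\mathcal I/k_\theta$. This weight is at most $Ce^{C\beta D^2}$. By (10),
$$\widetilde{\mathbb E}\,e^{c\beta\omega^2}\le Ce^{C\beta D^2},\qquad\text{and so}\qquad \widetilde{\mathbb E}(\beta\omega^2)^j\le C_j(1+\beta D^2)^j.$$
The second bound of the lemma follows.

Suppose now that $D\le R_1$. Choose $R_2$ so that the reweighted probability of $\{\omega>R_2\}$ is at most $Ce^{-2\beta}$. By the Cauchy–Schwarz inequality, this event contributes at most $C\delta\beta e^{-\beta}\le C\delta/\beta$. Choose $E$ so that the ball above lies in $\{H\le E\}$ whenever $\omega\le R_2$. On that event $\epsilon\le\delta/\beta$, and its contribution is at most $C\delta(\beta^{-1}+D^2)$. ∎

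Let $R\ge1$. We call a finite measure $\nu\ge0$, or a measurable function $\phi\ge0$, *$R$-tame* if, respectively,
$$\int e^{\beta H/2}d\nu\le e^{R\beta}\nu(\mathbb B_R),\qquad \int(1+|y|)^{-R}\phi\,dy\le R\int_{\mathbb B_R}\phi\,dy<\infty .$$
Both conditions weaken as $R$ increases.

**Proposition 3.3.** *Given $L$, $m$ and $R$, there are $E,C$ such that (15) implies*
$$e^{-C\delta}\sum_{n\ge1}z^n\nu K_0^n\phi\ \le\ \sum_{n\ge1}z^n\nu K_1^n\phi\ \le\ e^{C\delta}\sum_{n\ge1}z^n\nu K_0^n\phi \tag{16}$$
*for all $\beta\ge1$, all $z\in(0,1)$ and all $R$-tame $\nu$ and $\phi$.*

The proof uses Nummelin's splitting [22], with one atom at every equilibrium, including the saddles. It ends with the tree formulas that underlie Freidlin–Wentzell theory [9] and the entrywise perturbation theory of finite chains [23, 27].

*Proof.* We omit $\theta$ from the notation.

*Step 1: removing the atoms.* Put $\Xi=a_0\beta[H(y)-H(x)+c_0D^2/2]$. By (7),
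$$\int k(x,y)e^{\Xi}dy\le Ce^{-c\beta D_0(x)^2}.$$
Let $\mathcal B_i$ be the ball of radius $R_0\beta^{-1/2}$ about $x_i^*$. Choose $R_0$ so that the last bound is at most $e^{-1}$ outside these balls.

Let $\nu_i$ be the uniform probability density on $\mathcal B_i$, and let $s_i=\kappa\mathbf 1_{\mathcal B_i}$. By the lower bound in (7), a small constant $\kappa>0$ ensures that
$$k_*(x,y):=k(x,y)-\sum_is_i(x)\nu_i(y)\ge k(x,y)/2.$$
The subtracted term is independent of $\theta$. Hence $|\partial_\theta\log k_*|\le2|\partial_\theta\log k|$. We enlarge $R$ so that the measures $\nu_i$ and the functions $s_i$ and $1$ are $R$-tame.

For $t\in(0,1)$, Hölder's inequality gives
$$\int k_*e^{t\Xi}dy\le\Big(\int k_*\,dy\Big)^{1-t}\Big(\int ke^{\Xi}dy\Big)^t.$$
The right side is at most $e^{-t}$ outside the balls, and at most $(1-\kappa)^{1-t}C^t$ inside them. Fix $t$ so small that the second bound is also at most $e^{-t}$.

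Set $b=ta_0$, $\lambda=\min(t/2,bc_0/2)$ and $\hat k=k_*e^{\lambda(1+\beta D^2)}$. Then
$$\int\hat k(x,y)e^{b\beta H(y)}dy\le e^{-\lambda}e^{b\beta H(x)},\qquad \hat k(x,y)\le C\beta^de^{b\beta(H(x)-H(y))},$$
where the second bound is (7) with $a=b$. The iterated kernels therefore satisfy
$$\hat k^{(n)}(x,y)\le C\beta^de^{-\lambda n}e^{b\beta(H(x)-H(y))}. \tag{17}$$

*Step 2: excursions.* Let $\nu,\phi$ be tame and nonzero, and let
$$I(\theta)=\sum_{n\ge1}z^n\nu K_*^n\phi.$$
This is the total mass of a positive measure on paths $(x_0,\dots,x_n)$ of variable length. Let $\widehat{\mathbb E}$ be the expectation under the normalized measure, and put
$$Z=\sum_{j<n}\big(\beta^{-1}+D(x_j,x_{j+1})^2\big).$$

Write $w_0=z\,\nu(\mathbb B_R)\int_{\mathbb B_R}\phi$. The term $n=1$ and (7) give $I\ge e^{-C\beta}w_0$. Estimate (17) and tameness give $I\,\widehat{\mathbb E}e^{\lambda\beta Z}\le e^{C\beta}w_0$. Consequently
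$$\widehat{\mathbb E}\,e^{\lambda\beta Z}\le e^{C_R\beta}, \tag{18}$$
where $C_R$ does not involve $E$.

Take $R_1^2=1+2(C_R+1)/\lambda$, and let $E$ be given by Lemma 3.2. The logarithmic derivative of the weight of a path is then bounded in absolute value by
$$C\delta\big(Z+\beta Z^{m+2}\mathbf 1_{\{Z>R_1^2\}}\big).$$
By (18) and Jensen's inequality, $\widehat{\mathbb E}Z\le C_R/\lambda$. Moreover,
$$Z^{m+2}\mathbf 1_{\{Z>R_1^2\}}\le Ce^{\lambda\beta Z-(C_R+1)\beta},$$
so the second term in the bracket has mean at most $C\beta e^{-\beta}\le C$.

By Fubini's theorem, $I$ is absolutely continuous with $|I'|\le C\delta I$. Thus $I(1)/I(0)\in[e^{-C\delta},e^{C\delta}]$.

*Step 3: reassembling the chain.* Let $\Gamma=\sum_{n\ge0}z^nK_*^n$ and $M_{ij}=z\,\nu_i\Gamma s_j$. From $K_*1=1-\sum_js_j$ we obtain
$$e_i:=1-\sum_jM_{ij}=(1-z)\,\nu_i\Gamma1>0.$$
Expanding the powers of $K=K_*+\sum_is_i\otimes\nu_i$ gives
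$$\sum_{n\ge1}z^n\nu K^n\phi=\nu(\Gamma-\mathrm{Id})\phi+z\sum_{i,j}(\nu\Gamma s_i)\,[(\mathrm{Id}-M)^{-1}]_{ij}\,(\nu_j\Gamma\phi). \tag{19}$$

Between $\theta=0$ and $\theta=1$, each of the quantities $\nu(\Gamma-\mathrm{Id})\phi$, $\nu\Gamma s_i$, $\nu_j\Gamma\phi$, $M_{ij}$ and $e_i$ changes by a factor in $[e^{-C\delta},e^{C\delta}]$. This follows from Step 2, because the terms with $n=0$ are nonnegative and independent of $\theta$.

The matrix $\mathrm{Id}-M$ has off-diagonal entries $-M_{ij}$ and row sums $e_i$. By the all minors matrix tree theorem [5], its determinant and its cofactors are polynomials with nonnegative coefficients in $(M_{ij})_{i\ne j}$ and $(e_i)$. Their degrees are $\ell$ and $\ell-1$. Each entry of the inverse therefore changes by a factor between $e^{-(2\ell-1)C\delta}$ and $e^{(2\ell-1)C\delta}$. All terms in (19) are nonnegative, so (16) follows. ∎

### 3.2 A Gibbs-preserving map close to the integrator

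Comparing $\Phi_h$ with the exact flow would give (15) only with $\delta$ of order $\beta h^r$. Energy conservation provides a closer reference map. The construction combines the skew-gradient form of conservative vector fields [20] with the divergence correction used for Gibbs-preserving diffusions [18]. For a matrix field $A$, we write $(\operatorname{div}A)_i=\sum_j\partial_jA_{ij}$.

**Lemma 3.4.** *Let $\Phi_h$ be energy-preserving and satisfy Assumption 2.1. There is an $L$ such that, for every $E$, the following objects exist for all $h\le h_0(E)$ and $\beta\ge1$.*

*(i) There is a skew-symmetric matrix field $A_t$, $0\le t\le h$, of compact support, which is $O(t^r)$ together with each of its $x$-derivatives. The flow $\Psi_t$ of $f+Y_t$, where*
$$Y_t=A_t\nabla H-\beta^{-1}\operatorname{div}A_t, \tag{20}$$
*preserves the Gibbs measure.*

*(ii) There are a map $G$ and a diffeomorphism $T(x)=x+S(q)$ such that*
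$$T\circ G\circ\Theta_n=\Psi_h\circ\Theta_n\circ T.$$
*The function $S$ is supported in a fixed compact set, and $\|S\|_{C^2}\le Ch^r/\beta$.*

*(iii) The maps $G_0=G$ and $G_1=\Phi_h$ are $L$-admissible and satisfy (15) with $\delta=C_Eh^r$.*

*Proof.* We may assume $E\ge\max_iH(x_i^*)$. Constants that depend on $E$ are written $C_E$.

*The map $\Psi_h$.* For small $t$, the map $\Phi_t$ is a diffeomorphism by (5). Smoothness and (4) give
$$(\partial_t\Phi_t)\circ\Phi_t^{-1}=f+t^rv_t,$$
with $v_t(x)$ smooth in $(t,x)$. Energy conservation gives $v_t\cdot\nabla H=0$ on $\{H<E+2\}$ for small $t$.

We claim that $v_t=B_t\nabla H$ on this set, with $B_t$ smooth and skew-symmetric. Away from the equilibria, take
$$B_t=(v_t\nabla H^T-\nabla H\,v_t^T)/|\nabla H|^2.$$
Near $x_i^*$, nondegeneracy allows us to write $v_t(x)=\tilde v(y)$ with $y=\nabla H(x)$. Differentiating $\tilde v(y)\cdot y=0$ gives $\tilde v'(y)^Ty=-\tilde v(y)$. Hence
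$$B_t=\int_0^1s\big(\tilde v'(sy)-\tilde v'(sy)^T\big)ds\qquad\text{satisfies}\qquad B_ty=\int_0^1\frac{d}{ds}\big(s\tilde v(sy)\big)ds=\tilde v(y).$$
A partition of unity proves the claim. Near the equilibria, $B_t$ is independent of $E$.

Let $\chi$ be a smooth cutoff equal to one on $\{H\le E+1\}$ and supported in $\{H<E+2\}$. Put $A_t=t^r\chi B_t$. Then
$$\rho Y_t=-\beta^{-1}\operatorname{div}(\rho A_t). \tag{21}$$
Skew-symmetry gives $\operatorname{div}(\rho Y_t)=0$. Since also $\operatorname{div}(\rho f)=0$, this proves (i).

On $\{H\le E+1\}$, the map $\Phi_t$ is the flow of $f+A_t\nabla H$. Gronwall's lemma, applied to the flows and their variational equations, therefore gives
$$\|\Psi_h-F_h\|_{C^2(\mathbb R^{2d})}\le C_Eh^{r+1},\qquad |\Psi_h'-\Phi_h'|\le C_Eh^{r+1}/\beta\ \text{ on }\{H\le E\}. \tag{22}$$

*Restoring the equilibria.* Put $\varepsilon=h^r/\beta\le h$. At $x_i^*$, the field $f+Y_t$ equals $-\beta^{-1}t^r\operatorname{div}B_t(x_i^*)$. For $h\le h_0(E)$ it follows that $|\Psi_h(x_i^*)-x_i^*|\le Ch\varepsilon$, with $C$ independent of $E$.

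Consider the map
$$\xi\mapsto h^{-1}\big(\Psi_h(x_i^*+\Lambda\xi)-x_i^*-\xi\big),\qquad|\xi|\le1.$$
Its value at zero is $O(\varepsilon)$, and its derivative is $f_\gamma'(x_i^*)+O(|\xi|+C_Eh)$. The matrix $f_\gamma'(x_i^*)$ is invertible by (V). The contraction principle gives a zero $\xi_i$ with $|\xi_i|\le C\varepsilon$.

Choose fixed bump functions $\zeta_i(q)$, equal to one at the position of $x_i^*$ and to zero at the other critical points of $V$. Define
$$S=\sum_i\zeta_i\xi_i,\qquad T_\Lambda(x)=x+\Lambda S(q),\qquad G=T^{-1}\circ\Psi_h\circ T_\Lambda.$$
Since $\Theta_n$ leaves $q$ unchanged, $\Theta_n\circ T=T_\Lambda\circ\Theta_n$. This proves (ii). The choice of $\xi_i$ gives $G(x_i^*)=x_i^*$.

*Estimates for $G$.* Each of the three factors of $G$ has first derivative $I+O(h)$ and second derivative $O(h)$. For $h\le h_0(E)$ these constants are independent of $E$. This gives the middle bound in (6), with $L$ independent of $E$, and also $|G(x)-x|\le ChD_0(x)$. The last bound in (6) follows from $\partial_pG_q=(I+O(h))\,(\partial_p(\Psi_h)_q)\circ T_\Lambda$ and (22).

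Next write
$$G(x)-\Psi_h(x)=\big[\Psi_h(x+\Lambda S(q))-\Psi_h(x)-S(q)\big]+\big[S(q)-S(G_q(x))\big].$$
The first bracket and its derivative are $O(h\varepsilon)$. The second bracket and its derivative are $O(h\varepsilon(1+|x|))$. Together with (4) and (22), this proves (15).

It also shows that $G-F_h$ and its derivative are bounded by $C_Eh^2(1+|x|)$. As $G-F_h$ vanishes at the equilibria, $|G-F_h|\le C_Eh^2D_0$. The first bound in (6) follows for small $h$. ∎

### 3.3 Energy conservation is necessary and sufficient

*Proof of Theorem 3.1.* Assume (a). Take $L$ from Lemma 3.4, then $E$ from Proposition 3.3, and then the map $G$ of Lemma 3.4. By part (ii) of that lemma, the chain defined by $G$ has invariant density $\rho^0=(\rho\circ T)\det T'$. Since $\beta|H\circ T-H|\le Ch^r(1+|p|)$,
$$|\log(\rho^0/\rho)|\le Ch^r(1+|p|). \tag{23}$$
The position component of $T$ depends only on $q$. The position marginals of $\rho^0$ and $\rho$ therefore have ratio $e^{O(h^r)}$.

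Apply (16) with $\nu$ the point mass at $x_1^*$, which is tame for large $R$. Multiply by $1-z$ and let $z\uparrow1$. By Lemma 2.3,
$$e^{-Ch^r}\int\phi\rho^0\le\int\phi\rho^h\le e^{Ch^r}\int\phi\rho^0$$
for every $R$-tame $\phi$ of polynomial growth. We use three classes of functions, each of which is tame for a suitable $R$.

- Bounded $\phi\ge0$ supported in a given ball yield (13), by (23) and continuity.
- Bounded $\phi(q)\ge0$ supported in a given ball of $\mathbb R^d$ yield the estimate for the marginals.
- The functions $\phi=1+(1+|x|)^j\mathbf 1_\Omega$, with $\Omega=\{\rho^h>\rho^0\}$ or its complement, yield (14) with $\rho^0$ in place of $\rho$. Estimate (23) completes the proof of (14), because the exponential moments of $|x|$ under $\rho$ are bounded uniformly in $\beta\ge1$.

Conversely, fix $R$ and a small $h$. Suppose that $H\circ\Phi_h\ne H$ at some point of $\mathbb B_R$. Choose an open ball $\Omega\subset\mathbb B_{R+1}$ and $b>0$ such that $H\circ\Phi_h-H$ has constant sign and modulus at least $3b$ on $\Omega$. Writing $\rho(\Omega)$ for the Gibbs mass of $\Omega$, a change of variables gives
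$$\Big|\log\frac{\rho(\Phi_h\Omega)}{\rho(\Omega)}\Big|\ge3b\beta-C. \tag{24}$$

For large $\beta$ we have $\rho(\Omega)\ge e^{-C_R\beta}$. By Gaussian tails, there is an $R'$, depending on $R$ but not on $h$, such that $\Phi_h\Omega\subset\mathbb B_{R'}$ and
$$\pi(y):=\mathbb P(\Theta_0(y)\in\Omega)\le\rho(\Omega)/2\qquad\text{for }y\notin\mathbb B_{R'}\text{ and large }\beta.$$
Invariance gives $\rho^h(\Phi_h\Omega)=\int\pi\rho^h$ and $\rho(\Omega)=\int\pi\rho$.

Suppose that $|\log(\rho^h/\rho)|\le b\beta$ on $\mathbb B_{R'}$. Then
$$\tfrac12e^{-b\beta}\rho(\Omega)\le\rho^h(\Phi_h\Omega)\le2e^{b\beta}\rho(\Omega).$$
The left side of (24) is then at most $2b\beta+\log2$, which is impossible for large $\beta$. Hence
$$\liminf_{\beta\to\infty}\ \beta^{-1}\sup_{\mathbb B_{R'}}|\log(\rho^h/\rho)|>0. \tag{25}$$
Statement (b) for the radius $R'$ thus forces energy conservation on $\mathbb B_R$ for all small $h$. ∎

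**Relation with the results of [1, 2].** The field (20) satisfies $\operatorname{div}Y_t-\beta Y_t\cdot\nabla H=0$, which is condition (3) in exact form. In general the reference map $\Psi_h$ conserves neither energy nor volume. Its two errors cancel, as they do to leading order in the time-transformed method of [1, Theorem 3.7]. The gain comes from the fact that an energy error $\beta$ times smaller is enough to cancel the volume error of $\Phi_h$. By (25), symplecticity cannot take the place of energy conservation in (13).

## 4 Temperature-uniform accuracy for time correlations

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ now denote the inner product and norm of $L^2(\rho)$, and set
$$|u|_1=\beta^{-1/2}\|\nabla u\|,\qquad\|u\|_\beta^2=\|u\|^2+|u|_1^2.$$
Start both (1) and (2) from $\rho$, and observe them at multiples of $\tau=Nh$. For functions $\psi,\phi$ of the position and $z\in(0,1)$, define
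$$\mathcal A_z(\psi,\phi)=(1-z)\sum_{n\ge0}z^n\,\mathbb E\big[\psi(q(0))\phi(q(n\tau))\big],$$
$$\mathcal A^h_z(\psi,\phi)=(1-z)\sum_{n\ge0}z^n\,\mathbb E\big[\psi(q_0)\phi(q_{nN})\big].$$
These are correlations at a geometrically distributed lag. Its mean $\bar t=\tau z/(1-z)$ may depend on $\beta$ in any way.

**Theorem 4.1.** *Assume (V) and Assumption 2.1, and let $\Phi_h$ be energy-preserving. For every $R$ there are $C,h_0>0$ such that*
$$|\mathcal A_z^h(\psi,\phi)-\mathcal A_z(\psi,\phi)|\le Ch^{\min(r,2)}\|\psi\|_\beta\|\phi\|_\beta$$
*for all $h\le h_0$, $\beta\ge1$, $z\in(0,1)$ and all $\psi,\phi\in C^\infty(\mathbb R^d)$ supported in $\{|q|\le R\}$.*

Write the generator of (1) as $\mathcal L=\mathcal L_S+\mathcal L_D$, where $\mathcal L_D=f\cdot\nabla$. Put $O_t=e^{t\mathcal L_S}$ and $U_t=e^{t\mathcal L_D}$. With $\Psi_h$ from Lemma 3.4, let $Wu=u\circ\Psi_h$. The splitting based on $\Psi_h$ has transition operator $P=O_hW$.

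We first compare this chain with (1) at every fixed time. The argument combines Villani's twisted gradient norm [28] with the idea behind Kato's smooth perturbations [15]. Constants may now depend on $E$.

**Lemma 4.2.** *For $\psi,\phi\in C_c^\infty(\mathbb R^d)$, small $h$, and all $\beta\ge1$ and $n\ge0$,*
$$|\langle\psi,(P^n-e^{nh\mathcal L})\phi\rangle|\le Ch^{\min(r,2)}\|\psi\|_\beta\|\phi\|_\beta.$$

*Proof.* All the operators involved preserve the smooth functions whose derivatives grow polynomially, which justifies the calculations below. The operators $O_t$, $U_{\pm t}$ and $e^{t\mathcal L}$, for $t\le1$, are uniformly bounded for $|\cdot|_1$. So is composition with $\Psi_t^{\pm1}$, for $t\le h$. Indeed, each comes from a deterministic or random flow that has bounded derivative and leaves $\rho$ invariant. Also, $O_t$ is self-adjoint and $U_t^*=U_{-t}$.

Let $\mathcal S=O_{h/2}WO_{h/2}$. Since $O_t$ fixes functions of $q$, we have $\langle\psi,P^n\phi\rangle=\langle\psi,\mathcal S^n\phi\rangle$.

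*Step 1: gradients are square summable in time.* Let $u_n=P^n\phi$. We have $\frac d{dt}\|O_tu\|^2=-2\gamma\beta^{-1}\|\nabla_pO_tu\|^2$, and $\|\nabla_pO_tu\|$ is nonincreasing. Since $W$ is an isometry and $\nabla_pu_0=0$,
$$2\gamma h\beta^{-1}\sum_{n\ge0}\|\nabla_pu_n\|^2\le\|\phi\|^2. \tag{26}$$

Next, $\nabla u_{n+1}=O_h[\Lambda\Psi_h'^{\,T}(\nabla u_n)\circ\Psi_h]$. By (22), the matrix $\Lambda\Psi_h'^{\,T}$ sends $(a,b)$ to
$$(\tilde a,\tilde b)=(a,\ b+ha)+O(h|b|+h^2|a|).$$
For small $h$, the positive definite form $Q(a,b)=|a|^2-a\cdot b+|b|^2$ thus satisfies
$$Q(\tilde a,\tilde b)\le Q(a,b)-\tfrac h2|a|^2+Ch|b|^2.$$
Jensen's inequality and the invariance of $\rho$ give
$$\int Q(\nabla u_{n+1})\rho\le\int Q(\nabla u_n)\rho-\tfrac h2\|\nabla_qu_n\|^2+Ch\|\nabla_pu_n\|^2.$$
Summing and using (26), we obtain $h\sum_n|u_n|_1^2\le C\|\phi\|_\beta^2$.

For $u=e^{t\mathcal L}\psi$, the gradient $(a,b)=\nabla u$ solves
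$$\partial_ta=\mathcal La-V''b,\qquad\partial_tb=\mathcal Lb+a-\gamma b.$$
Hence $\frac d{dt}\int Q(\nabla u)\rho\le-\frac12\|a\|^2+C\|b\|^2$, while $\frac d{dt}\|u\|^2=-2\gamma\beta^{-1}\|b\|^2$. It follows that $\int_0^\infty|u|_1^2\,dt\le C\|\psi\|_\beta^2$.

The adjoint $\mathcal L^*$ is conjugate to $\mathcal L$ under $p\mapsto-p$, and $\mathcal S^n\phi=O_{h/2}Wu_{n-1}$ for $n\ge1$. With the short-time bounds above, we conclude that
$$h\sum_{n\ge0}|\mathcal S^n\phi|_1^2\le C\|\phi\|_\beta^2,\qquad h\sum_{n\ge0}|e^{nh\mathcal L^*}\psi|_1^2\le C\|\psi\|_\beta^2. \tag{27}$$

*Step 2: the local error involves only gradients.* We claim that
$$|\langle v,(\mathcal S-e^{h\mathcal L})u\rangle|\le Ch^{1+\min(r,2)}|v|_1|u|_1. \tag{28}$$
Differentiating $(U_{h-t}u)\circ\Psi_t$ in $t$ gives
$$\langle v,(W-U_h)u\rangle=\int_0^h\langle v\circ\Psi_t^{-1},\,Y_t\cdot\nabla U_{h-t}u\rangle\,dt.$$
By (21) and skew-symmetry, $\langle v,Y_t\cdot\nabla u\rangle=\beta^{-1}\int\nabla u\cdot A_t\nabla v\,\rho$. The preceding integral is therefore bounded by $Ch^{r+1}|v|_1|u|_1$.

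It remains to compare $\mathcal S_0(t)=O_{t/2}U_tO_{t/2}$ with $e^{t\mathcal L}$. We use commutators, as in [14]. Let $\mathsf a=\beta^{-1/2}\nabla_p$ and $\mathsf c=\beta^{-1/2}\nabla_q$. Then
$$[\mathsf a_i,\mathsf a_j^*]=\delta_{ij},\qquad[\mathsf c_i,\mathsf c_j^*]=\partial_{ij}V,\qquad\mathcal L_S=-\gamma\mathsf a^*\mathsf a,\qquad\mathcal L_D=\mathsf a^*\mathsf c-\mathsf c^*\mathsf a.$$
It follows that $\mathcal C:=[\mathcal L_S,\mathcal L_D]=-\gamma(\mathsf a^*\mathsf c+\mathsf c^*\mathsf a)$, and that
$$[\mathcal L_S,\mathcal C]=\gamma^2(\mathsf a^*\mathsf c-\mathsf c^*\mathsf a),\qquad[\mathcal L_D,\mathcal C]=2\gamma(\mathsf c^*\mathsf c-\mathsf a^*V''\mathsf a).$$
Both double commutators define bilinear forms bounded by $C|v|_1|u|_1$. Direct differentiation gives
$$\dot{\mathcal S}_0(t)-\mathcal S_0(t)\mathcal L=\tfrac12O_{t/2}\int_0^t\big(U_s\mathcal CU_{t-s}O_{t/2}-U_tO_{s/2}\mathcal CO_{(t-s)/2}\big)ds.$$

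The first term of the integrand at $s=t$ equals the second at $s=0$. The $s$-derivative of either term is obtained, up to a constant factor, by replacing $\mathcal C$ with a double commutator. The left side is therefore a form bounded by $Ct^2|v|_1|u|_1$. Now (28) follows from
$$\mathcal S_0(h)-e^{h\mathcal L}=\int_0^h\big(\dot{\mathcal S}_0(t)-\mathcal S_0(t)\mathcal L\big)e^{(h-t)\mathcal L}dt.$$

*Step 3: summation.* Telescoping and (28) give
$$|\langle\psi,(\mathcal S^n-e^{nh\mathcal L})\phi\rangle|\le Ch^{\min(r,2)}\,h\sum_{j<n}|e^{jh\mathcal L^*}\psi|_1\,|\mathcal S^{n-1-j}\phi|_1.$$
The Cauchy–Schwarz inequality and (27) finish the proof. ∎

*Proof of Theorem 4.1.* The measures $\psi^\pm\rho\,dx$ and the functions $\phi^\pm$ are $R'$-tame, for an $R'$ that depends on $R$ but not on $\psi$, $\phi$ or $\beta$. Choose $E$ by Proposition 3.3, and then $G,T,\Psi_h$ by Lemma 3.4. Let $\mathcal A_z^G$ and $\mathcal A_z^\Psi$ be the averaged correlations of the corresponding chains, started from $\rho$. We extend their definition to functions of $(q,p)$.

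Applying (16) to positive and negative parts gives
$$|\mathcal A_z^h(\psi,\phi)-\mathcal A_z^G(\psi,\phi)|\le Ch^r\mathcal A_z^G(|\psi|,|\phi|). \tag{29}$$
By the conjugacy in Lemma 3.4,
$$\mathcal A_z^G(\psi,\phi)=\mathcal A_z^\Psi(\tilde\psi,\tilde\phi),\qquad\tilde\psi=(\psi\rho/\rho^0)\circ T^{-1},\quad\tilde\phi=\phi\circ T^{-1}.$$
The same identity holds with absolute values.

For $s\in[0,1]$, the map $q\mapsto q+sS_q(q)$ changes the position marginal of $\rho$ by a bounded factor. Integrating $\nabla\phi$ along these maps yields
$$\|\tilde\phi-\phi\|\le Ch^r\beta^{-1}\|\nabla\phi\|\le Ch^r\|\phi\|_\beta.$$
The same argument gives $\|\tilde\psi-\psi\|\le Ch^r\|\psi\|_\beta$. Here the additional factor $\rho/\rho^0$ is handled by (23) and integration over the Gaussian momentum.

Since $P$ is a contraction on $L^2(\rho)$, we have $|\mathcal A_z^\Psi(v,u)|\le\|v\|\|u\|$. Thus both the right side of (29) and $|\mathcal A_z^G(\psi,\phi)-\mathcal A_z^\Psi(\psi,\phi)|$ are at most $Ch^r\|\psi\|_\beta\|\phi\|_\beta$. Finally, Lemma 4.2 bounds $|\mathcal A_z^\Psi(\psi,\phi)-\mathcal A_z(\psi,\phi)|$. ∎

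**Remark 4.3 (Lifetime of a well).** Let $q^*$ be a local minimum of $V$. Let $\psi\in C_c^\infty(\mathbb R^d)$ equal one near $q^*$, with $V>V(q^*)$ on the support of $\nabla\psi$. Laplace's method gives $\|\psi\|_\beta\le C\|\psi\|$. For $r\ge2$, the normalized autocorrelation $\mathcal A_z(\psi,\psi)/\|\psi\|^2$ is therefore reproduced within $Ch^2$ for every mean lag. This holds even if the Gibbs weight of the well is exponentially small.

Suppose in addition that the well empties at a single rate $\kappa_\beta$, in the sense that this ratio equals $(1+\kappa_\beta\bar t)^{-1}+o(1)$ as $\beta\to\infty$, uniformly in $\bar t$. Then any mean lag $\bar t_h$ at which the numerical ratio equals $1/2$ satisfies
$$\kappa_\beta\bar t_h=1+O(h^2)+o(1).$$
In that case, at a fixed small stepsize, the numerical lifetime has the exact Arrhenius exponent, and its prefactor is correct to second order.

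## 5 Conclusion

At a fixed temperature, the Lie–Trotter splitting inherits the order of its deterministic integrator for the invariant measure, whatever the geometric properties of that integrator. Under (V) and Assumption 2.1, we showed that this order holds for the relative error of the density on bounded sets, uniformly for $\beta\ge1$, exactly when the integrator is energy-preserving. The same integrators reproduce lag-averaged position correlations to order $\min(r,2)$ on all time scales.

The constants depend on the potential, the dimension, the friction and the integrator, and implicit equations are assumed to be solved exactly. We have not treated degenerate critical points. The kinetic estimate at a fixed lag is proved only for the reference chain; for (2) itself we use the geometric average.
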